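# Data Assimilation without Dissipation: Point Sensors Synchronize One-Dimensional Dispersive Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for continuous data assimilation use dissipation to remove the error at unobserved scales. For the undamped Korteweg–de Vries (KdV) equation, no finite set of Fourier modes determines the solution. We show that finitely many point sensors do.

We consider real periodic equations in one dimension whose dispersion is odd and at least as strong as that of the Benjamin–Ono equation. For reference solutions with known $H^2$ bounds, a form of interpolated discrepancy data assimilation with feedback concentrated at the sensors converges exponentially from every $L^2$ initial state. Any rate is attained on a sufficiently fine network, uniformly in the viscosity $\mu\ge0$. For KdV on uniform networks, the required spacing is optimal up to a constant in the worst case.

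We then show that, for bounded solutions of semilinear equations of order $m\ge2$ with $L^2$-stable forecasts, a windowed scheme converges globally at any prescribed rate using $m$ equally spaced, sufficiently close sensors. For KdV this gives three sensors at every amplitude, and two do not suffice in general.

## 1. Introduction

Continuous data assimilation recovers a solution of a known evolution equation from measurements at a few locations. The method of Azouani, Olson, and Titi (AOT) [1] interpolates the measured discrepancy and adds it to the model as a force. Interpolated Discrepancy Data Assimilation (IDDA), due to Wu, Godinez, Gyrya, and Hyman [15], also inserts it into the nonlinear term. Both analyses absorb the interpolation error into the diffusion, so the sensor spacing must shrink as the viscosity $\mu$ tends to zero.

The authors of [15] propose to treat negligible diffusion by adding the Laplacian of the interpolated discrepancy. They also report convergence with only three sensors, well outside the range of their theorem. This raises two questions. Can a finite network synchronize a system that has no dissipation? How few sensors are enough?

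The existing evidence on the first question is negative. Titi and Victor [14] showed that undamped KdV has no finite set of determining modes, and concluded that nudging is inadequate for it. Positive results assume damping. Jolly, Sadigov, and Titi [8] proved convergence of modal nudging for damped KdV, and Goubet [5] proved that three close nodes are asymptotically determining for that equation. Without distributed damping, Russell and Zhang [12] used dissipation at one point to drive small solutions to a constant.

On the second question, two close nodes are determining for the Ginzburg–Landau equation [10] and four for the Kuramoto–Sivashinsky equation [4]. Like [5], these are uniqueness statements for dissipative equations. They give no reconstruction scheme.

Our starting point is that the artificial diffusion of [15], applied to a piecewise linear interpolant, is a sum of Dirac masses. Unlike an interpolant, a Dirac mass acts with equal strength on every wavenumber. The particular combination in [15] fails for KdV (Proposition 2.10), but an independent Dirac mass at each sensor, in the spirit of classical station nudging [6], succeeds. We prove two main results on the circle.

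- **Dispersion can replace diffusion (Theorem 2.4).** Suppose the dispersion is odd and of order at least two, and the reference solution has known $H^2$ bounds. Then IDDA with point feedback converges globally on a sufficiently fine network, at a prescribed rate, uniformly in $\mu\ge0$. Integrability is not used.
- **An equation of order $m$ needs at most $m$ sensors (Theorem 2.8).** For bounded solutions with stable forecasts, a sufficiently tight cluster of $m$ equally spaced sensors gives global convergence at a prescribed rate. This covers KdV and the three one-dimensional test equations of [15].

To our knowledge, these are the first proofs of exact synchronization with large solutions of a conservative nonlinear dispersive equation from finitely many point values.

The sampling inequality behind the first result is related to Ingham's inequality [7] and to local smoothing [9]. The second result uses a Carleman weight to make a fixed-point iteration contract, an idea taken from [2, 11]; see [13] for such weights in KdV. The additional step here is to replace Cauchy data by $m$ point values, uniformly in the temporal frequency.

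Section 2 contains the methods and proofs. Section 3 gives examples, Section 4 lists limitations, and Section 5 concludes.

## 2. Continuous Data Assimilation Methods

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $D=-i\partial_x$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$. The reference solution is $u$, the assimilated solution is $v$, and $d=u-v$. Solutions are real, and the mean of $u$ is not assumed known.

We first consider

$$
u_t+i\omega(D)u+b(u)u_x=\mu u_{xx}+f(x,t,u),\qquad \mu\ge0. \tag{2.1}
$$

Sensors record $u(x_j,t)$ at arbitrary points with gaps $h_j=x_{j+1}-x_j\le h$. Set

$$
|z|_h^2=\sum_jh_j|z(x_j)|^2,\qquad \mathcal Nz=\sum_jh_j\,z(x_j)\,\delta_{x_j}.
$$

Comparing $z$ with $z(x_j)$ on each gap gives

$$
\big|\,|z|_h-\|z\|\,\big|\le h\|z_x\|,\qquad z\in H^1(\mathbb T). \tag{2.2}
$$

### 2.1. Standing Assumptions

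**Assumption 2.1 (Dispersion).** The function $\omega:\mathbb R\to\mathbb R$ is continuous and odd. There are $\alpha\ge1$, $c_0>0$ and $K_0\ge1$ such that

$$
|\omega(\xi)-\omega(k)|\ge c_0|\xi-k|(|\xi|+|k|)^\alpha\qquad\text{whenever }|\xi-k|\ge K_0.
$$

This holds for any odd $C^1$ function with $\pm\omega'(\xi)\ge c|\xi|^\alpha-C$.

**Assumption 2.2 (Reference Solution).** The function $u$ is a continuous solution of (2.1) for $t\ge0$, with known bounds

$$
\|u(t)\|_\infty\le M_0,\qquad \|u_x(t)\|_\infty\le M_1,\qquad \|u_{xx}(t)\|\le M_2. \tag{2.3}
$$

The function $b$ is $C^1$ and $f$ is continuous. For values in $[-M_0,M_0]$, we have $|b|\le B$ and $|b'|\le B'$, and $f$ is $L_f$-Lipschitz in its last argument. We put $L=\frac32B'M_1+L_f$.

Without diffusion, nothing controls the gradient in (2.2). The next lemma replaces it by a weak norm of the residual. Write

$$
P=\partial_t+i\omega(D)-\mu\partial_x^2,\qquad A_K=(K+|D|)^{-\alpha}.
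$$

**Lemma 2.3 (Dispersive Sampling Inequality).** *Let Assumption 2.1 hold and let $K\ge K_0$. Suppose that $z$ and $A_KPz$ belong to $L^2(\mathbb T\times\mathbb R)$. Then $x\mapsto z(x,\cdot)$ is continuous with values in $L^2(\mathbb R)$, and*

$$
\Big|\,\big\||z|_h\big\|_{L^2_t}-\|z\|_{L^2_{x,t}}\Big|
\le hK\|z\|_{L^2_{x,t}}+\frac{2^\alpha h}{c_0}\|A_KPz\|_{L^2_{x,t}}. \tag{2.4}
$$

*Proof.* The function $\omega$ is onto, and $|\omega|\to\infty$ at infinity. For each temporal frequency $\tau$, let $k(\tau)$ be the smallest real solution of $\omega(k)=-\tau$. This is a measurable function. The symbol of $P$ has modulus at least $|\omega(\xi)-\omega(k)|$.

If $|\xi-k|\ge K$, then $|\xi|+|k|\ge(K+|\xi|)/2$. Hence, in all cases,

$$
|\xi-k|\le K+\frac{2^\alpha}{c_0}\,\frac{|\omega(\xi)-\omega(k)|}{(K+|\xi|)^\alpha}.
$$

Let $\hat z(x,\tau)$ be the unitary Fourier transform in time. Plancherel's theorem gives

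$$
\|(\partial_x-ik(\tau))\hat z\|_{L^2_{x,\tau}}
\le K\|z\|_{L^2_{x,t}}+\frac{2^\alpha}{c_0}\|A_KPz\|_{L^2_{x,t}}. \tag{2.5}
$$

Thus $e^{-ik(\tau)x}\hat z$ lies locally in $H^1_x(L^2_\tau)$, which proves the continuity.

Since $k$ is real, $\big|\partial_x|\hat z|\big|\le|(\partial_x-ik)\hat z|$. Apply (2.2) to $|\hat z(\cdot,\tau)|$, take the $L^2$ norm in $\tau$, and use (2.5). ∎

Each temporal frequency is thus carried essentially by one travelling wave. That wave may be much shorter than the sensor spacing, but its modulus varies slowly, so the sensors measure its energy correctly.

### 2.2. Convergence Theory for IDDA with Point Feedback

Let $\mathcal C(t)$ be the set of functions that obey the bounds (2.3) and agree with the measurements at time $t$. This set is convex, is compact in $C^1$, and contains $u(t)$.

Define the interpolated discrepancy $\tilde d$ as the correction of smallest $L^2$ norm for which $w=v+\tilde d\in\mathcal C(t)$. Projection onto a convex set is nonexpansive, so

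$$
\|u-w\|\le\|d\|. \tag{2.6}
$$

The assimilated system is

$$
v_t+i\omega(D)v+b(v+\tilde d)\,v_x=\mu v_{xx}+f(x,t,v+\tilde d)+\lambda\,\mathcal N(u-v). \tag{2.7}
$$

Its advection term has the form used for Burgers' equation in [15].

A *solution* of (2.7) is a function $v$ with three properties:

- it is weakly continuous in time with values in $L^2(\mathbb T)$;
- it is continuous in $x$ with values in $L^2(0,T)$ for every $T$, which gives meaning to $\mathcal Nv$;
- it satisfies (2.7) when tested against each Fourier mode, with $b(w)v_x=(b(w)v)_x-b(w)_xv$.

**Theorem 2.4 (Exponential Convergence without Dissipation).** *Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon<1$. There is $c=c(\epsilon,\alpha,c_0)>0$ with the following property. Suppose that*

$$
K_0h\le c,\qquad Bh^\alpha\le c,\qquad \frac{L}{1-\epsilon}<\lambda\le\frac{c}{h^{\alpha+1}}. \tag{2.8}
$$

*Then, for every $\mu\ge0$ and every $v(0)\in L^2$, equation (2.7) has a global solution. Every solution satisfies*

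$$
\|d(t)\|\le(1+\epsilon)e^{-\gamma t}\|d(0)\|,\qquad \gamma=(1-\epsilon)\lambda-L>0. \tag{2.9}
$$

*Proof.* Existence is proved in Appendix A. The error of any solution satisfies

$$
Pd=G-\lambda\mathcal Nd,\qquad G=-b(w)d_x-(b(u)-b(w))u_x+f(u)-f(w). \tag{2.10}
$$

Fix $T>0$ and put $E=e^{\gamma t}d$. Define

$$
E_\infty=\sup_{[0,T]}\|E\|,\qquad E_2^2=\int_0^T\|E\|^2dt,\qquad E_h^2=\int_0^T|E|_h^2\,dt.
$$

**Energy inequality.** Let $J$ be spatial mollification by an even Schwartz kernel whose Fourier transform has compact support. Apply $J$ to (2.10) and pair with $e^{2\gamma t}Jd$. The dispersive term vanishes, and the viscous term has a favorable sign.

Now let $J$ tend to the identity. Since $b(w)$ is uniformly Lipschitz in $x$, Friedrichs' lemma gives $[J,b(w)\partial_x]d\to0$ in $L^2_{x,t}$. After integration by parts, transport contributes at most $\frac12B'M_1\|E\|^2$. By (2.6), the remaining terms of $G$ contribute at most $(B'M_1+L_f)\|E\|^2$. Continuity in $x$ gives $J^2d(x_j,\cdot)\to d(x_j,\cdot)$ in $L^2(0,T)$. Since $\gamma+L=(1-\epsilon)\lambda$, we obtain

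$$
\|E(T)\|^2\le\|d(0)\|^2+2\lambda\big[(1-\epsilon)E_2^2-E_h^2\big]. \tag{2.11}
$$

**Residual.** Let $\delta\in(0,\frac14)$, to be chosen in terms of $\epsilon$, and set $K=\delta/h$. Taking $c\le\delta$ ensures $K\ge K_0$. Writing $b(w)d_x=(b(w)d)_x-b(w)_xd$ and using $\alpha\ge1$, we find

$$
\|A_KG\|\le\big(BK^{1-\alpha}+2LK^{-\alpha}\big)\|d\|. \tag{2.12}
$$

By (2.2), $|\langle\mathcal Nd,\varphi\rangle|\le|d|_h(\|\varphi\|+h\|\varphi_x\|)$. Since $hK\le1$, duality gives

$$
\|A_K\mathcal Nd\|\le2K^{-\alpha}|d|_h. \tag{2.13}
$$

**Sampling.** Put $t_0=h^{\alpha+1}$. Let $\chi(t)=\min\{1,t/t_0,(T-t)/t_0\}$ on $[0,T]$, and $\chi=0$ elsewhere. The function $z=\chi E$ satisfies

$$
Pz=\chi e^{\gamma t}G+\gamma z-\lambda\mathcal Nz+\chi'E.
$$

Moreover,

$$
E_2\le\|z\|_{L^2_{x,t}}+\sqrt{2t_0}\,E_\infty,\qquad
\|\chi'E\|_{L^2_{x,t}}\le\sqrt{2/t_0}\,E_\infty.
$$

Apply Lemma 2.3 with (2.12) and (2.13), noting that $L,\gamma\le\lambda$:

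$$
E_2\le E_h+\delta E_2+C_\delta\big(Bh^\alpha+\lambda h^{\alpha+1}\big)(E_2+E_h)+C_\delta\sqrt{t_0}\,E_\infty.
$$

Here $C_\delta$ depends only on $\delta,\alpha,c_0$. If $2C_\delta c\le\delta$, then

$$
(1-2\delta)E_2\le(1+\delta)E_h+C_\delta\sqrt{t_0}\,E_\infty.
$$

For $\delta$ small enough, squaring and applying Young's inequality gives

$$
(1-\epsilon)E_2^2\le E_h^2+C_\epsilon t_0E_\infty^2. \tag{2.14}
$$

**Combining the estimates.** Insert (2.14) into (2.11) and use $\lambda t_0\le c$:

$$
\|E(T)\|^2\le\|d(0)\|^2+2C_\epsilon c\,E_\infty^2.
$$

The same bound holds at every earlier time, so $(1-2C_\epsilon c)E_\infty^2\le\|d(0)\|^2$. Decreasing $c$ gives (2.9). ∎

In particular, the sensors are determining nodes. A second solution of (2.1) with the same bounds and the same records solves (2.7) with $\tilde d=0$, and so converges to $u$.

**Remark 2.5 (Unmodified Nonlinearity).** For KdV–Burgers, the correction $\tilde d$ is needed only when the initial error is large. For $\mu>0$, consider the usual energy solution of

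$$
v_t+v_{xxx}+vv_x=\mu v_{xx}+\lambda\mathcal N(u-v).
$$

Now $G=-(ud-d^2/2)_x$, and

$$
\langle G,d\rangle\le\tfrac12M_1\|d\|^2,\qquad
\|A_KG\|\le\big(M_0K^{-1}+CK^{-1/2}\|d\|\big)\|d\|.
$$

The second bound holds because each Fourier coefficient of $d^2$ is at most $C\|d\|^2$. The proof above and a continuity argument give (2.9) with $L=M_1/2$, provided also that $h^{3/2}\|d(0)\|\le c$. The constants do not depend on $\mu$.

### 2.3. Convergence Theory for a Cluster of $m$ Sensors

The network in Theorem 2.4 grows with the amplitude of $u$. We now fix the number of sensors by interpolating the discrepancy in space and time together. Consider

$$
u_t+\nu\,\partial_x^mu=\sum_{j=0}^{m-1}\partial_x^jf_j(x,t,u),\qquad m\ge2,\quad \nu\in\mathbb R\setminus\{0\}. \tag{2.15}
$$

The sensors are at $x_i=i\ell$ for $0\le i<m$. The next assumption replaces Assumptions 2.1 and 2.2.

**Assumption 2.6 (Bounded Solution and Stable Forecast).** The solution $u$ is continuous, and $|u|\le M_0$ with $M_0$ known. Each $f_j$ is continuous and is $L_*$-Lipschitz in its last argument on $[-M_0,M_0]$. The model has a forecast map $S(t,s)$ on $L^2$, jointly continuous in $t$, $s$ and the state, such that for some $\Lambda\ge0$,

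$$
\|S(t,s)z-u(t)\|\le e^{\Lambda(t-s)}\|z-u(s)\|,\qquad z\in L^2,\quad t\ge s.
$$

In the iteration below, the last argument of $f_j$ is clipped to $[-M_0,M_0]$. This makes $f_j$ globally $L_*$-Lipschitz.

Fix $T>0$ and center a time window as $W=[-3T,3T]$. For $a\ge1$, define

$$
\phi(x)=a(x^2-4\pi|x|)\quad(|x|\le\pi),\qquad \beta=a^{5/4},\qquad
\|z\|_*=\|e^{\phi(x)-\beta|t|}z\|_{L^2(\mathbb T\times W)}.
$$

We extend $\phi$ periodically. It satisfies $-3\pi^2a\le\phi\le0$.

**Lemma 2.7 (Weighted Estimate from $m$ Point Values).** *There are $\theta,a_0,C>0$, depending only on $m$ and $\nu$, with the following property. Let $a=\theta/\ell\ge a_0$. Let $z$ be continuous and $g_j\in L^2$, all supported in $\mathbb T\times W$, and suppose that $z_t+\nu\partial_x^mz=\sum_{j<m}\partial_x^jg_j$ on $\mathbb T\times\mathbb R$. Then*

$$
\|z\|_*^2\le C\Big(a^{-1}\sum_j\|g_j\|_*^2+\sum_i\|z(x_i,\cdot)\|_{L^2}^2\Big). \tag{2.16}
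$$

*Proof.* It suffices to prove the following statement, uniformly in $\zeta\in i\mathbb R$. If $z^{(m)}=\zeta z+\sum_j\partial_x^jg_j$ on $\mathbb T$, with $z,g_j\in L^2(\mathbb T)$, then

$$
\|e^\phi z\|\le C\sum_ja^{j-m+1/2}\|e^\phi g_j\|+C\max_i|z(x_i)|. \tag{2.17}
$$

Indeed, apply (2.17) to the time Fourier transform of $e^{-\beta|t|}z$ and use Plancherel's theorem. Differentiating the time weight adds to $g_0$ a term of modulus $\beta e^{-\beta|t|}|z|$. This term is absorbed for large $a$, since $\beta a^{1/2-m}\le a^{-1/4}$.

**First-order system.** Put $k=|\zeta|^{1/m}$ and $\sigma=\max(k,a)$. Define $Y_0=z$ and $Y_{n+1}=Y_n'-g_{m-1-n}$ for $0\le n\le m-2$. Then $Y_{m-1}'=\zeta Y_0+g_0$, and downward induction shows that every $Y_n$ is in $H^1(\mathbb T)$.

The vector with components $Z_n=\sigma^{-n}Y_n$ solves

$$
Z'=\sigma\mathsf BZ+\Gamma,\qquad
\mathsf BZ=(Z_1,\dots,Z_{m-1},\zeta\sigma^{-m}Z_0),\qquad
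\Gamma_n=\sigma^{-n}g_{m-1-n}.
$$

Here $\|\mathsf B\|\le1$. Set $R=a^{-1/2}\|e^\phi\Gamma\|$, which is at most the sum in (2.17). We will show that

$$
\|e^\phi Z\|\le C(R+|Z(0)|),\qquad |Z(0)|\le C\big(R+\max_i|z(x_i)|\big). \tag{2.18}
$$

**Propagation from the cluster.** Suppose first that $k\le a$. Moving from $0$ toward $\pm\pi$, the function $\phi$ decreases at rate at least $2\pi a$. For $0\le x\le\pi$, Duhamel's formula therefore gives

$$
e^{\phi(x)}|Z(x)|\le e^{-ax}|Z(0)|+\int_0^xe^{-a(x-y)}e^{\phi(y)}|\Gamma(y)|\,dy.
$$

The same holds to the left of $0$. The first inequality in (2.18) follows.

If $k>a$, then $\mathsf B$ is unitary. It has orthonormal eigenvectors $m^{-1/2}(1,\rho,\dots,\rho^{m-1})$, where $\rho^m=\zeta/|\zeta|=\pm i$. Each coordinate of $Z$ in this basis solves $y'=k\rho y+g$, where $g$ is the corresponding coordinate of $\Gamma$.

Write $k\rho=p+iq$ and $V=e^\phi y$. As a periodic distribution, $\phi''=2a-8\pi a\delta_0+4\pi a\delta_\pi$. Hence

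$$
\|e^\phi g\|^2=\|(V'-iqV)-(p+\phi')V\|^2
\ge-\int_{\mathbb T}(p+\phi')(|V|^2)'
\ge2a\|V\|^2-8\pi a|y(0)|^2.
$$

Summing over the coordinates gives the first inequality in (2.18) in this case too.

**High frequencies at the cluster.** The argument of each $\rho$ is an integer multiple of $\pi/(2m)$. So either $\rho=\pm i$ or $|\operatorname{Re}\rho|\ge\sin(\pi/2m)$. At most one of $\pm i$ occurs: if both did, $m$ would be even and $i^m$ would be real.

Set $A=(4\pi+1)/\sin(\pi/2m)$ and suppose $k\ge Aa$. For each coordinate with $\rho\ne\pm i$, integrate its equation in the direction of decay. Since $e^{-\phi(x)}\le e^{4\pi a|x|}$,

$$
|y(0)|\le\int_0^\infty e^{-(4\pi+1)ax}|g(\pm x)|\,dx\le Ca^{-1/2}\|e^\phi g\|\le CR.
$$

The coordinates sum to $\sqrt m\,z$. The measured value $z(0)$ therefore bounds the one remaining coordinate, if there is one. This proves the second inequality in (2.18) for $k\ge Aa$.

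**Low frequencies at the cluster.** For $0\le r\le m$ and $X\in\mathbb C^m$,

$$
(e^{r\mathsf B}X)_0=\sum_{n<m}\frac{r^n}{n!}X_n+O(r^m|X|).
$$

The Vandermonde matrix of $0,\dots,m-1$ is invertible. Hence there are $c_m>0$ and $s_0\in(0,1]$, depending only on $m$, such that

$$
\max_{0\le n<m}|(e^{ns\mathsf B}X)_0|\ge c_ms^{m-1}|X|,\qquad 0<s\le s_0. \tag{2.19}
$$

Choose $\theta=s_0/A$. If $k\le Aa$, then $s=\sigma\ell$ lies in $[\theta,s_0]$. The function $\phi$ is bounded independently of $a$ on $[0,m\ell]$, so Duhamel's formula gives

$$
|z(x_n)-(e^{ns\mathsf B}Z(0))_0|\le C\int_0^{m\ell}|\Gamma|\le CR.
$$

Together with (2.19), this completes the proof of (2.18). ∎

**The interpolation operator.** Consider data $(g,y)=(g_0,\dots,g_{m-1};y_0,\dots,y_{m-1})$ with squared Hilbert norm

$$
a^{-1}\sum_j\|g_j\|_*^2+\sum_i\|y_i\|_{L^2(W)}^2.
$$

Call the data *consistent* if they come from some $z$ as in Lemma 2.7, with $y_i=z(x_i,\cdot)$. By (2.16), the map $(g,y)\mapsto z$ is well defined, linear and bounded on consistent data. Extend it to their closure, and compose it with the orthogonal projection onto that closure.

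The result is a linear least-squares operator $\mathcal R$. It is exact on consistent data, and its norm into $\|\cdot\|_*$ is bounded independently of $a$.

**The assimilation cycle.** Divide time into windows of length $6T$. On each window, centered as above, let $\chi$ equal $1$ for $|t|\le2T$ and decrease linearly to $0$ at $|t|=3T$.

1. *Forecast.* Set $v(t)=S(t,-3T)v(-3T)$ for $-3T\le t<3T$.
2. *Interpolate.* Starting from $\tilde d^{\,0}=0$, perform $\lceil3\beta T\rceil$ steps of
$$
\tilde d^{\,p+1}=\mathcal R\Big(\big(\chi f_j(v+\tilde d^{\,p})+\delta_{j0}\chi'v\big)_j;\ \big(\chi u(x_i,\cdot)\big)_i\Big)-\chi v.
$$
Call the result $\tilde d$.
3. *Update.* Start the next window from
$$
v(3T)=\frac1{2T}\int_{-T}^TS(3T,s)\,(v+\tilde d)(s)\,ds.
$$

The state $v(t)$ uses only measurements taken up to time $t$.

**Theorem 2.8 (Global Convergence with $m$ Sensors).** *Let Assumption 2.6 hold, and let $\lambda,T>0$. There is $\ell_0=\ell_0(m,\nu,L_*,\Lambda,\lambda,T)>0$ such that, for every $0<\ell\le\ell_0$ and every $v(0)\in L^2$,*

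$$
\|d(t)\|\le e^{6(\Lambda+\lambda)T}e^{-\lambda t}\|d(0)\|.
$$

*If the records contain errors of $L^2$ norm at most $\delta$ on each window, the bound holds with an additional term $C'\delta$. The constant $C'$ depends on $\ell$ and the parameters above.*

*Proof.* Work on one window. Write $\|d\|_W$ for the norm in $L^2(\mathbb T\times W)$, and put $e_p=\chi d-\tilde d^{\,p}$. Exactness of $\mathcal R$ gives

$$
\chi u=\mathcal R\Big(\big(\chi f_j(u)+\delta_{j0}\chi'u\big)_j;\ \big(\chi u(x_i,\cdot)\big)_i\Big).
$$

Subtract the iteration from this identity, and note that $u-v-\tilde d^{\,p}=e_p+(1-\chi)d$. On the supports of $1-\chi$ and $\chi'$, the weight in $\|\cdot\|_*$ is at most $e^{-2\beta T}$. Therefore

$$
\|e_{p+1}\|_*\le Ca^{-1/2}\Big(L_*\|e_p\|_*+(L_*+T^{-1})e^{-2\beta T}\|d\|_W\Big)+C\delta.
$$

Take $a$ so large that $Ca^{-1/2}(L_*+T^{-1})\le\frac12$. Since $\|e_0\|_*\le\|d\|_W$ and $2^{-3\beta T}\le e^{-2\beta T}$, the last iterate satisfies

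$$
\|\chi d-\tilde d\|_*\le2e^{-2\beta T}\|d\|_W+2C\delta.
$$

For $|t|\le T$, we have $\chi=1$ and the weight is at least $e^{-3\pi^2a-\beta T}$. Hence

$$
\|u-v-\tilde d\|_{L^2(\mathbb T\times[-T,T])}\le2e^{3\pi^2a-\beta T}\|d\|_W+C'\delta.
$$

Applying forecast stability in steps 1 and 3 gives

$$
\|d(3T)\|\le4\exp\big(10\Lambda T+3\pi^2a-a^{5/4}T\big)\|d(-3T)\|+C'\delta.
$$

For large $a=\theta/\ell$, the coefficient is at most $e^{-6\lambda T}$. Iterate over the windows, and use forecast stability within each one. ∎

**Corollary 2.9 (Three Records Determine a KdV Solution).** *For all $M_0,M_1,T>0$, there is $\ell_0>0$ with the following property. Let $0<\ell\le\ell_0$, and let $u_1,u_2$ be $H^2$ solutions of $u_t+u_{xxx}+uu_x=0$ on $W$, both obeying $|u|\le M_0$ and $|u_x|\le M_1$. Then*

$$
\|u_1(0)-u_2(0)\|\le C(\ell,M_0,M_1,T)\sum_{i=0}^2\|(u_1-u_2)(i\ell,\cdot)\|_{L^2(W)}.
$$

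*Proof.* Let $d=u_1-u_2$. Apply Lemma 2.7 to $z=\chi d$, with $g_0=\chi'd$, $g_1=-\frac12(u_1+u_2)z$ and $g_2=0$. For large $a$ the term containing $g_1$ is absorbed, and

$$
\|d\|_{L^2(\mathbb T\times[-T,T])}\le e^{3\pi^2a-\beta T}\|d\|_W+C'\sum_i\|d(x_i,\cdot)\|_{L^2(W)}.
$$

The energy identity gives $e^{-M_1|t|/2}\|d(0)\|\le\|d(t)\|\le e^{M_1|t|/2}\|d(0)\|$. So the first term on the right is also absorbed for large $a$. ∎

### 2.4. Comparison and Interpretation

The next result explains the choice of feedback and shows that the sensor requirements for KdV are necessary. Part (i) adapts the periodicity argument of [14].

**Proposition 2.10 (Obstructions).** *Consider $u_t+u_{xxx}+uu_x=0$.*

*(i) Take $N$ uniformly spaced sensors, and let $\tilde d$ be given by any interpolation method that reproduces constants. Let $\lambda,\eta\ge0$ and $\vartheta\in\{0,1\}$. Then the scheme*

$$
v_t+v_{xxx}+(v+\vartheta\tilde d)v_x=\lambda\tilde d-\eta\tilde d_{xx}
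$$

*fails to recover $u=0$ from some arbitrarily small smooth initial states.*

*(ii) On the same network, with $h=2\pi/N$, two distinct stationary solutions have identical records. Both satisfy $h^2\|u\|_\infty+h^3\|u_x\|_\infty\le C$, with $C$ absolute.*

*(iii) For any two sensors, two distinct stationary solutions have identical records. Their $C^2$ norms are bounded by an absolute constant.*

*Proof.* (i) Let $V$ be a small, smooth, nonconstant KdV solution of period $2\pi/N$. Set $v=p(t)+V(x-X(t),t)$. Then $\tilde d=-p-V(-X,t)$ is constant in $x$. The scheme is satisfied if

$$
p'=\lambda\tilde d,\qquad X'=p+\vartheta\tilde d,\qquad p(0)=X(0)=0.
$$

The $L^2$ distance from $v$ to its mean is then a positive constant.

(ii) The equation $U''+U^2/2=1/2$ has even, nonconstant periodic solutions near its center $U=1$. A rescaling $U\mapsto r^2U(r\,\cdot)$ gives an even stationary KdV solution, again called $U$, of least period $2\pi$. For small $s>0$, the solutions $N^2U(Nx+s)$ and $N^2U(Nx-s)$ are distinct and agree at every sensor.

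(iii) Center $U$ at the midpoint of the two sensors. It takes the same value at both. The constant with that value is a second solution. ∎

Part (i) covers interpolated AOT, IDDA, and IDDA with the artificial diffusion of [15].

For KdV, Theorem 2.4 applies when $M_0h^2$, $M_1h^3$ and $h$ are small. Part (ii) shows that no method can recover all solutions once the first two quantities exceed an absolute constant. Thus a uniform network needs, in the worst case, a fixed number of sensors per soliton width. Part (iii) shows that three is the smallest number of sensors that can recover all KdV solutions in a large ball.

## 3. Examples

| Equation | Theorem 2.4 | Sensors in Theorem 2.8 | $\Lambda$ |
|---|---|---|---|
| KdV and KdV–Burgers | $\alpha=2$ | 3 | $M_1/2$ |
| Benjamin–Ono | $\alpha=1$ | not covered | – |
| Viscous Burgers | not covered | 2 | $M_1/2$ |
| KPP–Burgers of [15] | not covered | 2 | $M_1/2+10$ |
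| Kuramoto–Sivashinsky of [15] | not covered | 4 | $M_1/2+1$ |

### 3.1. Conservative Equations

For unforced KdV and Benjamin–Ono, the conservation laws bound the $H^2$ norm for all time in terms of its initial value. Theorem 2.4 therefore applies to every solution starting in a given $H^2$ ball.

It also applies to the generalized KdV, intermediate long wave, and Kawahara equations, with or without forcing, whenever (2.3) holds.

For KdV, the forecast map in Assumption 2.6 is the global continuous flow on $L^2(\mathbb T)$ constructed by Bourgain [3]. Its stability follows from

$$
\frac{d}{dt}\|d\|^2=-\int u_xd^2
$$

for smooth data, and then by approximation. A viscosity $0\le\mu\le1$ enters (2.15) as $f_2=\mu u$, so one cluster serves this whole range under common bounds $M_0,M_1$.

### 3.2. Dissipative Equations

The last three rows are the one-dimensional test equations of [15], with the period rescaled to $2\pi$. For reference solutions with $|u|\le M_0$ and $|u_x|\le M_1$, the same energy calculation gives the listed values of $\Lambda$. It uses two facts: the derivative of $-10u(u-1)(u-2)$ is at most $10$, and $2\xi^2-\xi^4\le1$.

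In [15], the Kuramoto–Sivashinsky experiment needs about 44 uniformly spaced sensors, and the KPP–Burgers rate saturates near $8$ with three sensors. Theorem 2.8 shows that, with exact data and freely placed sensors, neither limit is intrinsic.

## 4. Limitations and Future Directions

Both methods require the model and a priori bounds on the reference solution. For $\mu=0$ we prove that (2.7) has solutions and that all of them converge. We do not prove uniqueness.

The spacing in Theorem 2.8 depends on the amplitude, the target rate, and the leading coefficient $\nu$. For Burgers' equation it therefore depends on the viscosity. Our bound on noise amplification is exponential in a power of $1/\ell$, so the theorem identifies what exact data permit and does not establish a practical design. We report no numerical experiments.

Lemma 2.3 relies on each high temporal frequency corresponding to essentially one real wavenumber. It does not cover two-way propagation, as in the Schrödinger equation, or higher dimensions. Weaker dispersion, $0<\alpha<1$, remains open.

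## 5. Summary and Conclusions

For one-dimensional waves with sufficiently strong one-way dispersion and known bounds, exact data assimilation needs no dissipation. Unresolved waves travel past the sensors, where point feedback removes their energy.

For semilinear equations of order $m$ with bounded solutions and stable forecasts, space-time interpolation of the discrepancy reduces the network to $m$ close sensors. For KdV, both the count of three and the worst-case scaling of the uniform spacing are optimal.

## Appendix A. Existence of Assimilated Solutions

Let $\Pi_t$ be the $L^2$ projection onto $\mathcal C(t)$. The function $\Pi_tv$ is the unique minimizer of $\|z\|^2-2\langle z,v\rangle$ over a set compact in $C^1$. Hence weak $L^2$ convergence of $v_n$ implies $C^1$ convergence of $\Pi_tv_n$.

The map $t\mapsto\Pi_tv$ is measurable. Indeed, it is the pointwise limit of the minimizers obtained by penalizing the sensor constraints quadratically, and these are continuous in $t$.

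Project (2.10) onto the modes $|\xi|\le n$, with $w_n=\Pi_t(u-d_n)$ and projected initial data. Carathéodory's theorem gives a solution $d_n$, and

$$
\tfrac12\tfrac{d}{dt}\|d_n\|^2+\lambda|d_n|_h^2\le L\|d_n\|^2.
$$

So $d_n$ is global. On bounded time intervals it is bounded in $L^\infty_tL^2_x$, and its sensor values are bounded in $L^2_t$. By the equation, each Fourier coefficient is equicontinuous in time.

A subsequence therefore converges weakly in $L^2$, locally uniformly in time, to a weakly continuous function $d$. It follows that $w_n(t)\to w(t)=\Pi_t(u-d)$ in $C^1$ for every $t$. This lets us pass to the limit in $G$.

It remains to identify the sensor values. Fix $T$ and a smooth cutoff $\chi$ supported in $(0,T)$. By (2.12) and (2.13), $\chi d_n$ is bounded in the Hilbert space

$$
\{z:\ z\in L^2_{x,t},\ A_KPz\in L^2_{x,t}\}.
$$

By Lemma 2.3, the sensor traces are bounded linear maps on this space. They therefore converge weakly to the traces of $\chi d$, and $d$ solves (2.10).

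Finally, we check continuity in $x$ up to $t=0$. Extend $d$ to $t<0$ by $d(t)=e^{t}e^{-it\omega(D)}e^{|t|\mu\partial_x^2}d(0)$. There $Pd=d-2\mu d_{xx}$. Since $\alpha\ge1$, and $\mu d_x$ is square integrable by heat smoothing, $A_KPd$ lies in $L^2(\mathbb T\times(-\infty,0))$. The extension has no jump at $t=0$. Lemma 2.3, applied after a cutoff beyond time $T$, shows that $d$ is continuous in $x$ with values in $L^2(0,T)$. Thus $v=u-d$ is a solution of (2.7). ∎
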